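\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\imp}{\mathit{Imp}}
\newcommand{\gap}{\mathit{Gap}}

\title{Fair Ranking Beyond Nash Social Welfare:\\ Impact Guarantees for Rankings of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking platform divides the attention of its users among competing items. Saito and Joachims proposed that this division should be envy-free, Pareto optimal, and at least as good for every item as a uniformly random ranking. Maximizing the Nash Social Welfare (NSW) achieves all three when users examine one position. For longer rankings, their fairness guarantees are approximate and require every item to have many near-duplicates. Without that assumption, the best known envy factor of an efficiently computable Pareto optimal policy is $2$. We give polynomial-time algorithms with stronger guarantees and no assumption on the relevances. For a class of examination functions that contains all convex ones, we satisfy the three axioms \emph{exactly}. For every examination function, we obtain exact Pareto optimality, exact dominance over uniform ranking, and envy factor $5/4+\epsilon$. Finally, we show that some envy must be tolerated in general: finding a Pareto optimal policy with envy factor $1.0001$ is PPAD-hard, even for a fixed number of examined positions.
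\end{abstract}

\section{Introduction}
Sellers, publishers and job candidates increasingly reach their audience through ranked lists. The clicks an item receives depend on where it is placed and on who sees it there, so a platform that chooses rankings also decides how a scarce resource is shared. Saito and Joachims~\cite{SJ} made this precise with three axioms. No item should prefer the positions of another item, no item should fare worse than under random ranking, and no item's impact should be improvable at no cost to the others.

Their main theorem concerns the policy that maximizes the Nash Social Welfare (NSW). This policy satisfies the axioms when the number $K$ of examined positions is one. For $K>1$ it remains Pareto optimal, and it meets the two fairness axioms up to an additive $O(\epsilon)$ under two conditions: each item has $K+1$ ``twins'' whose relevance is within $\epsilon$ of its own for \emph{every} user, and there are $O(1)$ items per user. The first condition excludes any market in which some item has an audience of its own. Later work in fair division bounds the envy of the NSW by a factor of $2$ without twins~\cite{TV,GTV1}. This bound is tight for rankings, so further progress needs a different policy.

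We construct such policies. The NSW ranks items by weighted relevance, with weights that equalize the items' weighted impacts. We keep the ranking rule, put prices on the positions, and choose the weights differently. Our first algorithm searches for weights at which all items spend the same amount. When attention decays convexly with the position, spending turns out to be a monotone operator of the logarithms of the weights, and we can satisfy all three axioms exactly in polynomial time. Our second algorithm essentially equalizes the \emph{product} of spending and weighted impact. It works for every examination function and lowers the envy factor from $2$ to $5/4+\epsilon$, with the other two axioms holding exactly. A hardness result shows that the factor cannot be brought arbitrarily close to $1$ in general, unless PPAD has polynomial-time algorithms.

\section{Related Work}
\paragraph{Impact-Based Fair Ranking}
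The twin condition of~\cite{SJ} comes from Kroer and Peysakhovich~\cite{KP}, who also give an example, credited to Shah, in which at-most-one constraints make the NSW envious. Uehara et al.~\cite{Ueh} speed up the computation of the NSW ranking policy. Our concern is the guarantee that a policy provides.

\paragraph{Fair Division under Constraints}
Envy-free and Pareto optimal lotteries exist in great generality~\cite{HZ,CT}, so the issue is whether they can be computed. Tr\"obst and Vazirani~\cite{TV} show that this is PPAD-hard in one-sided matching markets, and that the NSW is $2$-envy-free there. Garg, Tao and V\'egh prove the factor $2$ for all concave utilities~\cite{GTV1}. For random assignment, they also obtain exact envy-freeness by relaxing Pareto optimality by a factor of about $1.445$~\cite{GTV2}. Liu, Tao and Yan~\cite{LTY} use a monotone variational inequality over allocations to approximate Hylland--Zeckhauser equilibria within a constant additive error. To our knowledge, $2$ is the best envy factor previously available for rankings together with exact Pareto optimality in polynomial time. We improve it by using the fact that impact is a product of relevance and examination probability. We make no claim for arbitrary matching markets.

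\paragraph{Position Auctions and Pacing}
Our prices are the largest envy-free prices of a position auction, in the sense of Edelman et al.~\cite{EOS} and Varian~\cite{Var}. Giving each item one weight for all users is known as pacing~\cite{Con}, and smoothing the resulting ties goes back to Borgs et al.~\cite{Bor}. Afiouni and Kroer~\cite{AK} show that first-price pacing in position auctions is captured by an NSW-type convex program but need not give a market equilibrium. With envy-free prices one does obtain an equilibrium, and our task is to replace the convex program.

\section{Impact-Based Fairness with Many Positions}
\subsection{Policies and Impact}
We use the model of~\cite{SJ}. There are $m$ users, $n$ items, relevances $r(u,i)\ge0$, and an examination function $e(1)\ge\dots\ge e(n)\ge0$ with $K$ positive values. The ordering is only a labeling of the positions. All numbers are rational. A \emph{policy} $X$ consists of a doubly stochastic matrix for each user $u$, where $X_{uik}$ is the probability that $u$ is shown item $i$ at position $k$. We write $X_j$ for the positions $(X_{ujk})_{u,k}$ allocated to item $j$. The impact that item $i$ would draw from them is
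\[
\imp_i(X_j):=\sum_{u}\sum_{k}e(k)\,r(u,i)\,X_{ujk}.
\]
The \emph{exposure} of $i$ to $u$ is $\sum_ke(k)X_{uik}$. The uniform policy $X^{\rm unif}$ has all entries equal to $1/n$.

\subsection{The Axioms}
\begin{definition}[Envy-Freeness]
For $\alpha\ge1$, a policy $X$ is $\alpha$-envy-free if $\imp_i(X_j)\le\alpha\,\imp_i(X_i)$ for all $i,j$. It is envy-free if this holds with $\alpha=1$.
\end{definition}
\begin{definition}[Dominance]
$X$ dominates uniform ranking if $\imp_i(X_i)\ge\imp_i(X_i^{\rm unif})$ for all $i$.
\end{definition}
\begin{definition}[Pareto Optimality]
$X$ is Pareto optimal if no policy $Y$ has $\imp_i(Y_i)\ge\imp_i(X_i)$ for all $i$ with at least one strict inequality.
\end{definition}
In~\cite{SJ}, dominance also asks for a strict gain for some item. A Pareto optimal policy that dominates in our sense has such a gain unless $X^{\rm unif}$ is itself Pareto optimal, in which case no policy meets the strict requirement. Averaging over $j$ shows that envy-freeness implies dominance. Approximate envy-freeness does not.

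\subsection{Nash Social Welfare Violates the Axioms}
An NSW policy maximizes $\prod_i\imp_i(X_i)$. Table~\ref{tab:ex} shows what can go wrong with two examined positions. The NSW gives every item impact $0.55$. However, item $1$ would get $0.675$ from the positions of item $2$, and about $0.58$ from uniform ranking. The policy on the right satisfies all three axioms and has the same total impact.

\begin{table}[ht]
\centering
\caption{A market with two users, four items and $e=(1,\frac12,0,0)$.}\label{tab:ex}
\smallskip
\begin{tabular}{l|cccc|cccc|cccc}
\toprule
&\multicolumn{4}{c|}{Relevance}&\multicolumn{4}{c|}{NSW exposure}&\multicolumn{4}{c}{Envy-free exposure}\\
Item&1&2&3&4&1&2&3&4&1&2&3&4\\ \midrule
User 1&.55&.3&0&0&1&.5&0&0&1&.5&0&0\\
User 2&1&1&1&1&0&.4&.55&.55&.15&.35&.5&.5\\ \midrule
Impact&&&&&.55&.55&.55&.55&.7&.5&.5&.5\\ \bottomrule
\end{tabular}
\end{table}

The next theorem extends the example to other examination functions, in the spirit of the examples in~\cite{KP,TV}. All proofs are in the appendix.

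\begin{theorem}\label{thm:nsw}
For every $e$ with $2\le K\le n-2$ and every $\epsilon>0$, there is a market with two users in which no NSW policy is $(1+e(2)/e(1)-\epsilon)$-envy-free and no NSW policy dominates uniform ranking.
\end{theorem}

\section{Computing Fair Rankings without Twins}
What we can guarantee depends on how attention decays. Let $\Delta_l:=e(l)-e(l+1)$ for $l<n$.

\begin{definition}[Tapered Examination]
The function $e$ is tapered if
\[
q(z):=\sum_{l=1}^{n-1}\Delta_l\,z_l\,(z_1+\dots+z_l)\ \ge\ 0\qquad\text{for all }z\in\mathbb R^{n-1}.
\]
\end{definition}

This condition does not involve the relevances and can be tested in polynomial time. It holds whenever $e$ is convex, that is, $\Delta_1\ge\dots\ge\Delta_{n-1}$ (Appendix~\ref{app:taper}). Convex examples are the case $K=1$, the exponential function $\mathbb I\{k\le K\}/\exp(k-1)$ of~\cite{SJ} for every $K$, and the untruncated functions $1/k$ and $1/\log_2(k+1)$. The inverse function $\mathbb I\{k\le K\}/k$ is also tapered for $K\le4$. The following is our main result.

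\begin{theorem}\label{thm:main}
The following hold for all relevances and all $m$, $n$ and $K$.
\begin{enumerate}
\item[(a)] If $e$ is tapered, a policy that is Pareto optimal, is envy-free, and dominates uniform ranking can be computed in deterministic polynomial time.
\item[(b)] Let $e$ be arbitrary, and let $\rho\in[\frac12,1]$ be a rational number with $e(k+1)\le\rho\,e(k)$ for all $k<n$. For every rational $\epsilon\in(0,1)$, a policy that is Pareto optimal, dominates uniform ranking, and is
\[
\Big(\rho+\frac1{4\rho}+\epsilon\Big)\text{-envy-free}
\]
can be computed in deterministic time polynomial in the input length and $1/\epsilon$. The choice $\rho=1$ is always allowed and gives the factor $5/4+\epsilon$.
\end{enumerate}
\end{theorem}

Part (a) extends the exact guarantee of~\cite{SJ} from $K=1$ to all tapered functions. Part (b) removes the twin condition, makes dominance exact, and improves the factor $2$. (If $e$ is not tapered and all items do have very close twins, the additive envy bound of~\cite{SJ} can still be the smaller one.) Table~\ref{tab:bounds} lists some consequences.

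\begin{table}[ht]
\centering
\caption{Worst-case envy factors for $2\le K\le n-2$.}\label{tab:bounds}
\smallskip
\begin{tabular}{lcc}
\toprule
$e(k)$ for $k\le K$&NSW policy&Theorem~\ref{thm:main}\\ \midrule
$1/\exp(k-1)$, any $K$&$\ge1.36$&$1$\\
$1/k$, $K\le4$&$\ge1.5$&$1$\\
$1/k$, $K=5$ (the default in \cite{SJ})&$\ge1.5$&$1.1125+\epsilon$\\
$1/k$, any $K$&$\ge1.5$&$1+\frac{(K-2)^2}{4K(K-1)}+\epsilon$\\
$1$, any $K$&$2$&$1.25+\epsilon$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Choosing the Weights}\label{sec:prices}
Both algorithms give each item a weight $w_i>0$ and treat $b_{ui}:=w_ir(u,i)$ as its bid for user $u$. With $b_{u(1)}\ge\dots\ge b_{u(n)}$ denoting the sorted bids, define
\[
p_{uk}:=\sum_{l=k}^{n-1}\Delta_l\,b_{u(l)},\qquad
P_i(X,w):=\sum_{u,k}p_{uk}X_{uik},\qquad
V_i(X,w):=w_i\,\imp_i(X_i).
\]
We call these the \emph{price} of a position and the \emph{spending} and \emph{value} of an item. Ranking by bids is Pareto optimal, and under it the envy factor of $i$ towards $j$ is at most $1+(P_j-P_i)/V_i$. The NSW sets every $V_i$ to $1$. Spending then lies in $[0,1]$, which explains the factor $2$.

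Setting every $P_i$ to $1$ removes envy. For tapered $e$, we show that the vector of excess spending defines a hyperplane separating $\log w$ from such an equilibrium. The ellipsoid method and a linear program then give part (a).

For part (b), consider $\rho=1$. Suppose that $w_i$ grows by a factor $R$ while no weight moves by more than that factor. Item $i$ loses no rank, so $V_i$ grows by a factor of at least $R$, and $P_i$ falls by a factor of at most $R$. Hence $P_iV_i$ cannot decrease. This makes a damped iteration for the equations $P_iV_i=1$ nonexpansive in the maximum norm. At a solution, $P_j\le V_j$ gives $P_j\le1$, and the envy factor is at most
\[
1+(1-P_i)P_i\le 5/4 .
\]
The full proof also handles ties, general $\rho$, and the passage to exact dominance and exact Pareto optimality.

\subsection{Limits on Removing Envy}
One may ask whether part (a), or at least an approximation scheme, extends to every examination function. The next theorem rules out both, unless PPAD has polynomial-time algorithms.

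\begin{theorem}\label{thm:hard}
For $e(k)=\mathbb I\{k\le2000\}$, it is PPAD-hard to compute a Pareto optimal and $1.0001$-envy-free policy.
\end{theorem}

The hardness result of~\cite{TV} does not cover this setting, because it uses valuations that need not factor into relevance and position.

\section{Conclusion}
Impact-based fairness does not require items to have twins. Under tapered examination, all three axioms can be met exactly in polynomial time. Under any examination function, two of them can be met exactly with envy factor $5/4+\epsilon$. Our results are theoretical: we have not optimized the running times or evaluated the policies on data. It remains open where the best achievable factor lies between $1.0001$ and $5/4$, and whether exact envy-freeness is tractable for the truncated inverse function with $K\ge5$.

\begin{thebibliography}{99}\small
\bibitem{AK} S. Afiouni and C. Kroer. Pacing equilibria in abstract mechanisms. arXiv:2609.27285, 2026.
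\bibitem{Bor} C. Borgs, J. Chayes, N. Immorlica, K. Jain, O. Etesami and M. Mahdian. Dynamics of bid optimization in online advertisement auctions. WWW, 2007.
\bibitem{CT} R. Cole and Y. Tao. On the existence of Pareto efficient and envy-free allocations. \emph{J. Economic Theory}, 2021.
\bibitem{Con} V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka and C. Wilkens. Pacing equilibrium in first price auction markets. \emph{Management Science}, 2022.
\bibitem{PC} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022. arXiv:2209.15149.
\bibitem{DF} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802.
\bibitem{EOS} B. Edelman, M. Ostrovsky and M. Schwarz. Internet advertising and the generalized second-price auction. \emph{American Economic Review}, 2007.
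\bibitem{GTV1} J. Garg, Y. Tao and L. V\'egh. Approximating competitive equilibrium by Nash welfare. SODA, 2025.
\bibitem{GTV2} J. Garg, Y. Tao and L. V\'egh. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HZ} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \emph{J. Political Economy}, 1979.
\bibitem{KP} C. Kroer and A. Peysakhovich. Scalable fair division for `at most one' preferences. arXiv:1909.10925, 2019.
\bibitem{LTY} Z. Liu, Y. Tao and Y. Yan. Settling the complexity of Hylland--Zeckhauser equilibria. arXiv:2606.06317, 2026.
\bibitem{Lut} H.-J. L\"uthi. On the solution of variational inequalities by the ellipsoid method. \emph{Mathematics of Operations Research}, 1985.
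\bibitem{SJ} Y. Saito and T. Joachims. Fair ranking as fair division: Impact-based individual fairness in ranking. KDD, 2022. arXiv:2206.07247.
\bibitem{TV} T. Tr\"obst and V. Vazirani. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. EC, 2024. arXiv:2402.08851.
\bibitem{Ueh} Y. Uehara et al. Fast solution to the fair ranking problem using the Sinkhorn algorithm. arXiv:2406.10262, 2024.
\bibitem{Var} H. Varian. Position auctions. \emph{International J. Industrial Organization}, 2007.
\end{thebibliography}

\appendix
\section{Tapered Examination Functions}\label{app:taper}
Write $Z_l=z_1+\dots+z_l$, $Z_0=0$ and $\Delta_n=0$. Since $2z_lZ_l=Z_l^2-Z_{l-1}^2+z_l^2$, we have $2q(z)\ge\sum_{l<n}(\Delta_l-\Delta_{l+1})Z_l^2$. So convex functions are tapered. If $e(k+1)\le e(k)/2$ for all $k$, then $\Delta_k\ge e(k+1)\ge\Delta_{k+1}$, so the truncated exponential function is convex.

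For the truncated inverse function with $K<n$, write $q=\sum_{l\le K}\Delta_l(Z_l^2-Z_lZ_{l-1})$. Completing squares gives the pivots $a_1=\Delta_1$ and $a_l=\Delta_l-\Delta_l^2/(4a_{l-1})$. For $K=2,3,4$ these are $(\frac12,\frac38)$, $(\frac12,\frac{11}{72},\frac5{33})$ and $(\frac12,\frac{11}{72},\frac{19}{264},\frac5{152})$, which are all positive.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:nsw}}
Scale $e$ so that $e(1)=1$, and let $E=\sum_ke(k)>1$. For small $t>0$, put $s=(E+e(2)t)/(n-1)>t$. User 1 has relevances $(s,t,0,\dots,0)$, and user 2 has relevance $1$ for every item. A policy maximizes total impact exactly when items 1 and 2 have exposures $1$ and $e(2)$ to user 1.

For user 2, place item 1 last. Mix a uniform order of the other items with an order that puts item 2 at position $n-1$ and is otherwise uniform. Since $e(n-1)=0$, this gives item 2 any exposure in $[0,E/(n-1)]$. Choose $s-e(2)t$, so that items $3,\dots,n$ each have exposure $s$. Now every impact equals $s$ and total impact is maximal. By the AM--GM inequality, every NSW policy has these two properties, and they determine the exposures of item 2. As $t\to0$, every NSW policy $X$ therefore satisfies
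\[
\frac{\imp_1(X_2)}{\imp_1(X_1)}=\frac{e(2)s+s-e(2)t}{s}\to1+e(2),\qquad
\frac{\imp_1(X^{\rm unif}_1)}{\imp_1(X_1)}=\frac{(1+s)E}{ns}\to\frac{n-1+E}{n}>1.\qquad\qed
\]

\subsection{Normalization and Prices}
We first simplify the instance of Theorem~\ref{thm:main}. Items that are irrelevant to all users are placed last and removed, together with those positions. Such items envy nobody and are not envied, and moving them last in any policy hurts nobody. So a solution for the remaining items solves the original instance.

If at most one item remains, or $e$ is constant on the remaining positions, every policy is a solution. Otherwise, subtract the last remaining value of $e$ from $e$. This lowers $\imp_i(X_j)$ by a nonnegative constant that depends only on $i$, and adding the constant back preserves all our guarantees. Both steps preserve taperedness and the inequalities $e(k+1)\le\rho e(k)$. After rescaling $e$ and each item's relevances, we may assume throughout the proof of Theorem~\ref{thm:main} that
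\[
n\ge2,\qquad e(1)=1,\qquad e(n)=0,\qquad \sum_ur(u,i)=1\ \text{ for all }i.
\]
All impacts then lie in $[0,1]$, and uniform ranking gives every item the impact $d:=\frac1n\sum_ke(k)\ge\frac1n$.

Fix $w>0$. Call $X$ \emph{$w$-sorted} if $X_{uik}>0$ implies $b_{ui}=b_{u(k)}$. The average spending $\bar P=\frac1n\sum_{u,k}p_{uk}$ does not depend on the policy. Define
\[
U_i:=\sum_u\sum_l\Delta_l\,(b_{ui}-b_{u(l)})^+,\qquad
\gap(X,w):=\max_Y\sum_iV_i(Y,w)-\sum_iV_i(X,w).
\]
A policy with zero gap is Pareto optimal. The next lemma is a form of the standard duality for position auctions.

\begin{lemma}\label{lem:price}
For every policy $X$ and all items $i,j$:
\begin{enumerate}
\item[(i)] $w_i\imp_i(X_j)\le U_i+P_j$.
\item[(ii)] $\gap(X,w)=\sum_i(U_i+P_i-V_i)$. Every term is nonnegative, and all terms vanish if $X$ is $w$-sorted.
\item[(iii)] $w_id\le\bar P+(1-\frac1n)U_i$.
\end{enumerate}
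\end{lemma}
\begin{proof}
We have
\[
e(k)b_{ui}-p_{uk}=\sum_{l\ge k}\Delta_l(b_{ui}-b_{u(l)})\le\sum_l\Delta_l(b_{ui}-b_{u(l)})^+,
\]
with equality if $b_{ui}=b_{u(k)}$. Multiplying by $X_{ujk}$ and summing gives (i), with equality for $j=i$ when $X$ is sorted. Hence $\max_Y\sum_iV_i(Y,w)=\sum_iU_i+n\bar P$, which gives (ii). For (iii), average the display over $k$, noting that its left side is zero for $k=n$, and sum over $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let $\Delta_{\min}$ and $r_{\min}$ be the smallest positive values of $\Delta_l$ and $r(u,i)$. If $\Delta_k=0<\Delta_l$ for some $k<l$, then $z_k=-2$, $z_l=1$ and zeros elsewhere give $q(z)<0$. So for tapered $e$, $e(k)>0$ implies $\Delta_k>0$. It follows that $\Delta_{\min}e(k)b_{u(k)}\le p_{uk}\le e(k)b_{u(k)}$, and every sorted policy satisfies
\begin{equation}\label{eq:PV}
\Delta_{\min}V_i\le P_i\le V_i\le w_i .
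\end{equation}
Choose a polynomially bounded integer $D$ with $W:=\exp(D)\ge n(1+1/\Delta_{\min})$.

\begin{lemma}\label{lem:exist}
There are $w^*\in[1,W]^n$ and a $w^*$-sorted policy $X^*$ with $P_i(X^*,w^*)=1$ for all $i$. The policy $X^*$ is envy-free.
\end{lemma}
\begin{proof}
Map a pair $(w,X)$ to the set of pairs $(w',X')$ in which $w_i'$ is the projection of $w_i+1-P_i(X,w)$ onto $[1,W]$ and $X'$ is $w$-sorted. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. There, $P_i>1$ would force $w_i=1$, contradicting~\eqref{eq:PV}. Thus all $P_i\le1$. Next, $P_i<1$ would force $w_i=W$, and Lemma~\ref{lem:price} with~\eqref{eq:PV} would give
$W/n\le\bar P+U_i\le1+V_i<1+1/\Delta_{\min}$, contrary to the choice of $W$. So all $P_i=1$, and $w_i^*\imp_i(X_j^*)\le U_i+1=V_i$.
\end{proof}

The next lemma is the monotonicity property on which the algorithm rests.

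\begin{lemma}\label{lem:mono}
If $w\in[1,W]^n$ and $X$ is $w$-sorted, then
\[
\sum_i\big(P_i(X,w)-1\big)(\log w_i-\log w_i^*)\ \ge\ \frac{r_{\min}}{W}\,\gap(X^*,w).
\]
\end{lemma}
\begin{proof}
Replace $1$ by $P_i(X^*,w^*)$. Both sides are then sums over users, so fix a user $u$ and drop it from the notation. Let $J$ be the set of items relevant to $u$. Both policies place $J$ in the first $|J|$ positions, and later positions have price zero. Below, $i$ ranges over $J$ and $l$ over $1,\dots,h$, where $h=\min\{|J|,n-1\}$. Put
\[
\beta_i=\log b_i,\qquad x_{il}=\sum_{k\le l}X_{ik},\qquad B_l=\sum_{k\le l}\beta_{(k)},
\]
and use stars for the same quantities at $(X^*,w^*)$. Then $\log w_i-\log w_i^*=\beta_i-\beta_i^*$, and item $i$ spends $\sum_l\Delta_lb_{(l)}x_{il}$ on this user.

The vectors $(x_{il})_i$ and $(x^*_{il})_i$ lie in $[0,1]^J$ and sum to $l$. Since each policy is sorted for its own weights,
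\[
\sum_ix_{il}\beta_i=B_l,\quad \sum_ix_{il}\beta^*_i\le B_l^*,\quad
\sum_ix^*_{il}\beta_i^*=B_l^*,\quad g_l:=B_l-\sum_ix^*_{il}\beta_i\ge0.
\]
The user's contribution to the left side of the lemma is therefore
\begin{equation}\label{eq:two}
\sum_l\Delta_l\sum_i\big(b_{(l)}x_{il}-b^*_{(l)}x^*_{il}\big)(\beta_i-\beta_i^*)
\ge\sum_l\Delta_l\big(b_{(l)}-b^*_{(l)}\big)(B_l-B_l^*)+\sum_l\Delta_lb^*_{(l)}g_l.
\end{equation}
Let $z_l=\beta_{(l)}-\beta^*_{(l)}$. Then $B_l-B_l^*=z_1+\dots+z_l$ and $b_{(l)}-b^*_{(l)}=L_lz_l$, where $L_l=\int_0^1(b_{(l)})^t(b^*_{(l)})^{1-t}\,dt$ is positive and nonincreasing in $l$. With $L_{h+1}=0$, the first sum on the right of~\eqref{eq:two} equals
\[
\sum_{l=1}^h(L_l-L_{l+1})\,q(z_1,\dots,z_l,0,\dots,0)\ \ge\ 0 .
\]
For the second sum, let $T_l$ be a set of $l$ highest bidders under $w$. Then
\[
g_l=\sum_i\big|\mathbb I\{i\in T_l\}-x^*_{il}\big|\cdot|\beta_i-\beta_{(l)}|.
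\]
The same identity with $b$ in place of $\beta$ holds for $\tilde g_l:=\sum_{k\le l}b_{(k)}-\sum_ix^*_{il}b_i$. All bids are at most $W$, so $\tilde g_l\le Wg_l$. The user contributes $\sum_l\Delta_l\tilde g_l$ to $\gap(X^*,w)$, and $b^*_{(l)}\ge r_{\min}$. The claim follows.
\end{proof}

\paragraph{An exact test}
Given rational $w\in[1,W]^n$, compute a vertex $\hat X$ of the polytope of envy-free policies that maximizes $\sum_iw_i\imp_i$. (The use of these vertices follows \cite[Theorem~7]{TV}.) Then solve the linear program
\[
H:=\max\Big\{\sum_i\big(\imp_i(Y_i)-\imp_i(\hat X_i)\big):\ Y\text{ a policy},\ \imp_i(Y_i)\ge\imp_i(\hat X_i)\ \forall i\Big\}.
\]
If $H=0$, then $\hat X$ satisfies all three axioms, and we output it. The polytope does not depend on $w$, so the encoding lengths of $\hat X$ and $H$ are bounded by a polynomial in the input length. Hence there is a computable $\gamma=2^{-\mathrm{poly}}$ such that $H>0$ implies $H\ge\gamma$. Since $w\ge1$ and $X^*$ is envy-free, a failed test shows that
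\begin{equation}\label{eq:fail}
\gamma\le H\le\gap(\hat X,w)\le\gap(X^*,w).
\end{equation}

\paragraph{Searching for the weights}
We use the ellipsoid method, as is customary for monotone operators~\cite{Lut}. Choose a positive rational $\zeta\le\gamma r_{\min}/(4nW^2)$ of polynomial encoding length. The unknown box
\[
\mathcal B=\{y\in[0,D]^n:\|y-\log w^*\|_\infty\le\zeta\}
\]
has volume at least $\zeta^n$. A query $y\notin[0,D]^n$ is separated from $\mathcal B$ by a facet of the cube. For any other query, compute a rational $w\in[1,W]^n$ with $\|\log w-y\|_\infty\le\zeta$ and run the test. If it fails, sort the bids to obtain a $w$-sorted $X$, and set $a_i=P_i(X,w)-1$. By~\eqref{eq:PV}, $\|a\|_1\le nW$. Lemma~\ref{lem:mono} and~\eqref{eq:fail} give, for all $y'\in\mathcal B$,
\[
\langle a,y-y'\rangle\ge\gamma r_{\min}/W-2nW\zeta>0 .
\]
So $a$ separates $y$ from $\mathcal B$. If every query is separated, the central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS} returns an ellipsoid that contains $\mathcal B$ and has volume at most $\zeta^n/2$, after polynomially many queries of polynomial encoding length. This is impossible, so one of those tests succeeds.\qed

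\subsection{Proof of Theorem~\ref{thm:main}(b)}
Put $\alpha=\rho+1/(4\rho)$. In this subsection the parameters are
\[
\eta=\frac{\epsilon}{10^4n^9},\quad W=8n^2,\quad\kappa=\eta W,\quad\gamma=4n\kappa,\quad\mu=2n^2\gamma,\quad\xi=2\mu W=1024\,n^7\eta .
\]

\paragraph{Step 1: Smoothing the ranking}
For $w>0$ we define a policy $X(w)$ through the probability $x_{uil}$ that item $i$ is in the top $l$ positions for user $u$. Let $h$ be the number of positive bids for $u$, and let $\phi(t)=\min\{1,(t-1)^+/\eta\}$.
\begin{itemize}
\item If $1\le l<h$, set $x_{uil}=\phi(\lambda b_{ui})$, where $\lambda>0$ solves $\sum_i\phi(\lambda b_{ui})=l$. By monotonicity, all solutions give the same values.
\item If $l\ge h$, set $x_{uil}=1$ for positive bids and $x_{uil}=(l-h)/(n-h)$ for zero bids.
\end{itemize}
With $x_{ui0}=0$, these numbers increase from $0$ to $1$ in $l$ and sum to $l$ over $i$. So $X_{uik}=x_{uik}-x_{ui,k-1}$ is a policy. It can be computed exactly for rational $w$, since the equation for $\lambda$ is piecewise linear.

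\begin{lemma}\label{lem:smooth}
Let primes denote quantities at a second weight vector $w'$.
\begin{enumerate}
\item[(i)] If $X_{uik}>0$, then $b_{ui}/(1+\eta)\le b_{u(k)}\le(1+\eta)b_{ui}$.
\item[(ii)] If $w_i'/w_i\ge w_j'/w_j$ for all $j$, then $x'_{uil}\ge x_{uil}$.
\item[(iii)] If $w'$ differs from $w$ only in that $w_i'=\exp(s)w_i$ with $s\ge0$, then $x'_{uil}\le x_{uil}+2s/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop $u$. By construction, for any two items, $b_j>(1+\eta)b_i$ and $x_{il}>0$ imply $x_{jl}=1$. Suppose $X_{ik}>0$. As $x_{ik}>0$, fewer than $k$ bids exceed $(1+\eta)b_i$. As $x_{i,k-1}<1$, every item bidding less than $b_i/(1+\eta)$ has $x_{j,k-1}=0$. The other items include $i$ and carry total mass $k-1$, so there are at least $k$ of them. This proves (i).

In (ii) and (iii) only $l<h$ matters. For (ii), rescale $w'$ so that $w_i'=w_i$ and $w'\le w$, which does not change $x'$. If $x'_{il}<x_{il}$, then $\lambda'<\lambda$, so no coordinate increases and the sum falls below $l$. This is a contradiction. For (iii), if $x'_{il}>x_{il}$, another coordinate decreases, so $\lambda'<\lambda$ and $x'_{il}\le\phi(\exp(s)\lambda b_i)$. The function $t\mapsto\phi(\exp t)$ is $(2/\eta)$-Lipschitz.
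\end{proof}

\paragraph{Step 2: The score}
Let $c_{uk}=p_{uk}-(1-\rho)e(k)b_{u(k)}$. We have $c_{un}=0$ and
\[
c_{uk}-c_{u,k+1}=\big(\rho e(k)-e(k+1)\big)b_{u(k)}+(1-\rho)e(k+1)b_{u(k+1)}.
\]
So $c_{uk}$ is nonincreasing in $k$ and is a nonnegative linear combination of the sorted bids. Also $c_{uk}\le\rho e(k)b_{u(k)}$. From now on $\imp_i$, $V_i$ and $P_i$ refer to $X=X(w)$, and we put
\[
Q_i=\sum_{u,k}c_{uk}X_{uik},\qquad V_i^\circ=\sum_{u,k}e(k)b_{u(k)}X_{uik}.
\]
These definitions and Lemma~\ref{lem:smooth}(i) give
\begin{equation}\label{eq:split}
P_i=(1-\rho)V_i^\circ+Q_i,\qquad 0\le Q_i\le\rho V_i^\circ,\qquad|V_i^\circ-V_i|\le\eta V_i .
\end{equation}
Define the \emph{score} $S_i=S(V_i,Q_i)$, where
\[
S(V,Q):=\inf_{t\ge1}\Big(\frac{tV}{4\rho}+\frac Qt\Big).
\]
When $Q\ge V/(4\rho)$, this equals $\sqrt{VQ/\rho}$, which corresponds to the product in Section~\ref{sec:prices}. The function $S$ is nondecreasing and positively homogeneous, and $S(RV,Q/R)\ge S(V,Q)$ for $R\ge1$. Taking $t=1$ gives the upper bound in
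\begin{equation}\label{eq:Sup}
V/4\le S(V,Q)\le(\alpha-\rho)V+Q .
\end{equation}
If $Q\le\rho V$ and $t\ge1$, then $\frac{tV}{4\rho}+\frac Qt-Q\ge(\frac t{4\rho}+\frac\rho t-\rho)V\ge(1-\rho)V$. Together with~\eqref{eq:split}, this yields
\begin{equation}\label{eq:Slow}
P_i\le S(V_i^\circ,Q_i)\le(1+\eta)S_i .
\end{equation}
Writing $y=\log w$, we seek an approximate common zero of the functions
\[
A_i(y):=\min\{S_i-1,\ \imp_i-d+\gamma\}.
\]

\paragraph{Step 3: A nonexpansive iteration}
Let $\Lambda=11nW/\eta$ and $C=[-1,\log W]^n$. Let $F(y)$ be the coordinatewise projection of $y-A(y)/\Lambda$ onto $C$.

\begin{lemma}\label{lem:nonexp}
For all $y,y'\in C$, $\|F(y)-F(y')\|_\infty\le\|y-y'\|_\infty$.
\end{lemma}
\begin{proof}
We establish two facts about $A$.

First, if $y_i'-y_i=\|y'-y\|_\infty=\log R$, then $A_i(y')\ge A_i(y)$. Indeed, by Lemma~\ref{lem:smooth}(ii), every top-$l$ probability of item $i$ weakly increases. So $\imp_i'\ge\imp_i$ and $V_i'\ge RV_i$. Since $c'_{uk}\ge c_{uk}/R$ and $c_{uk}$ is nonincreasing in $k$, also $Q_i'\ge Q_i/R$. Hence $S_i'\ge S_i$.

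Second, raising only $y_i$ by $s\ge0$ raises $A_i$ by at most $\Lambda s$, provided all weights stay at most $2W$. By Lemma~\ref{lem:smooth}(iii), $\imp_i'-\imp_i\le2s/\eta$, and so $V_i'-V_i\le2Ws+4Ws/\eta\le6Ws/\eta$. Moreover, $c'_{uk}\le\exp(s)c_{uk}$ gives $c'_{uk}-c_{uk}\le sc'_{uk}$. Both $\sum_uc_{u1}$ and $\sum_uc'_{u1}$ are at most $2nW$, which bounds the sum of all bids. Thus
\[
Q_i'-Q_i=\sum_{u,k}(c'_{uk}-c_{uk})X'_{uik}+\sum_{u,\,l<n}(c_{ul}-c_{u,l+1})(x'_{uil}-x_{uil})\le 6nWs/\eta .
\]
As $Q_i\le2V_i$, the infimum defining $S_i$ is attained at some $t\le3$. Using the same $t$ for $S_i'$ gives $S_i'-S_i\le(9W+6nW)s/\eta\le\Lambda s$.

To prove the lemma, subdivide the segment so that $\theta=\|y-y'\|_\infty\le\log2$. Fix $i$, and let $y''$ be $y$ with coordinate $i$ raised to $y_i'+\theta$. The two facts give
\[
A_i(y')\le A_i(y'')\le A_i(y)+\Lambda(y_i'+\theta-y_i).
\]
Hence $(y_i-A_i(y)/\Lambda)-(y_i'-A_i(y')/\Lambda)\le\theta$. The same holds with $y$ and $y'$ exchanged, and projection does not increase distances.
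\end{proof}

Let $\tau=\eta/(5\Lambda W)$. Since $0\in C$, the map $(1-\tau)F$ is a contraction of $C$. Let $y^\circ$ be its fixed point. Starting from $0$, apply the map $\lceil\tau^{-1}\log\tau^{-1}\rceil$ times. Evaluate each step with error at most $\tau^2$, storing a point of $C$ whose weights are rationals with $O(\log(n/\epsilon))$ bits. This takes polynomial time. The last iterate $y$ satisfies $\|y-y^\circ\|_\infty\le\tau\log W+\tau$. Since $F(y^\circ)-y^\circ=\tau F(y^\circ)$, we get
\[
\|F(y)-y\|_\infty\le2\|y-y^\circ\|_\infty+\tau\log W\le\eta/\Lambda .
\]
Fix this $y$, its weights $w\in(\frac13,W]^n$, and $X=X(w)$. A coordinate with $|A_i|>\eta$ must have been projected and lies within $\eta/\Lambda$ of the boundary. Therefore
\begin{equation}\label{eq:bdry}
A_i>\eta\ \Rightarrow\ w_i\le\tfrac12,\qquad\qquad A_i<-\eta\ \Rightarrow\ w_i\ge4n^2 .
\end{equation}

\paragraph{Step 4: Properties of the last iterate}
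The maximum total value is $\sum_iV_i^\circ$. So~\eqref{eq:split} gives $\gap(X,w)\le n\kappa$, and Lemma~\ref{lem:price}(ii) gives
\begin{equation}\label{eq:reg}
U_i+P_i\le V_i+n\kappa\qquad\text{for all }i.
\end{equation}
If $w_i\le\frac12$, taking $t=2\rho$ shows $S_i\le(V_i+V_i^\circ)/2<1$. By~\eqref{eq:bdry}, every item thus has $A_i\le\eta$, that is,
\begin{equation}\label{eq:alt}
S_i\le1+\eta\qquad\text{or}\qquad\imp_i\le d-\gamma+\eta .
\end{equation}
Let $j$ be an item with the largest spending. In the second case of~\eqref{eq:alt}, inequality~\eqref{eq:reg} and Lemma~\ref{lem:price}(iii) would give $P_j\le\bar P-w_j(\gamma-\eta)+n\kappa<\bar P$. So $j$ is in the first case, and~\eqref{eq:Slow} shows
\begin{equation}\label{eq:Pmax}
P_i\le1+3\eta\qquad\text{for all }i.
\end{equation}

Next we bound the weights. By Lemma~\ref{lem:price}(iii), \eqref{eq:reg} and~\eqref{eq:Pmax}, we have $w_id\le2+(1-\frac1n)V_i$. In the first case of~\eqref{eq:alt}, $V_i\le5$ by~\eqref{eq:Sup}, so $w_i\le7n$. In the second case, $V_i\le w_id$, so $w_i\le2n^2$. Both bounds are less than $4n^2$, and~\eqref{eq:bdry} gives $A_i\ge-\eta$ for all $i$. With~\eqref{eq:split} and~\eqref{eq:Sup}, we conclude that
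\begin{equation}\label{eq:low}
\imp_i\ge d-2\gamma\ge(1-\mu/n)d,\qquad\qquad 1\le P_i+(\alpha-1)V_i+\kappa+\eta .
\end{equation}

\paragraph{Step 5: Making two axioms exact}
The algorithm outputs an optimal solution $Y$ of the linear program
\[
\max\sum_i\imp_i(Y_i)\quad\text{s.t.}\quad Y\text{ is a policy},\quad\imp_i(Y_i)\ge\max\{d,\ \imp_i(X_i)-2\mu\}\ \ \forall i.
\]
We check feasibility. If $\imp_j(X_j)\le(1+2\mu)d$ for all $j$, the uniform policy is feasible. Otherwise, take an item $j$ that violates this bound. With probability $1-\mu$ use $X$, and with probability $\mu$ place $j$ last and order the other items uniformly. No item loses more than $\mu$. As $\mu\le\frac12$, item $j$ gets at least $(1-\mu)(1+2\mu)d\ge d$. By~\eqref{eq:low}, every other item gets at least $(1-\mu)(1-\frac\mu n)d+\mu\frac{n}{n-1}d\ge d$.

The policy $Y$ dominates uniform ranking by construction. It is Pareto optimal, because a Pareto improvement would be feasible and have a larger objective.

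It remains to bound envy. We keep the weights $w$ and their prices. We have $V_i(Y)\ge V_i-\xi$, so Lemma~\ref{lem:price}(i) and~\eqref{eq:reg} give $P_i(Y)\ge V_i(Y)-U_i\ge P_i-2\xi$ for every $i$. Total spending is the same under $X$ and $Y$, so $P_j(Y)\le P_j+2(n-1)\xi$ for every $j$. Combining \eqref{eq:reg}, \eqref{eq:Pmax} and~\eqref{eq:low},
\begin{align*}
w_i\imp_i(Y_j)\le U_i+P_j(Y)&\le V_i-P_i+n\kappa+1+3\eta+2(n-1)\xi\\
&\le\alpha V_i+(n+1)\kappa+4\eta+2(n-1)\xi\ \le\ \alpha V_i(Y)+3n\xi .
\end{align*}
Since $V_i(Y)\ge w_id\ge1/(3n)$, the envy factor is at most $\alpha+9n^2\xi\le\alpha+\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}
We reduce from \textsc{Pure-Circuit}. An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node so that the following hold.
\begin{itemize}
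\item A NOT or NAND gate outputs $1$ if some input is $0$, and outputs $0$ if all inputs are $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.
\end{itemize}
The problem is PPAD-complete even if each node is the input of exactly one gate \cite[Corollary~2.3]{PC}. As in the reduction to Fisher markets in~\cite{DF}, we use a reference good and inverters. Here the gates have to be enforced by envy alone, since there are no budgets. Let $K=2000$ and $\alpha=1.0001$.

\paragraph{Construction}
Create a \emph{gadget} for each node, and connect gadgets by directed \emph{wires} of strength $\frac14$ or $\frac1{30}$. For a NOT or NAND gate, add a wire of strength $\frac14$ from each input to the output. For a PURIFY gate, add two auxiliary gadgets. Connect the input to them by wires of strength $\frac14$ and $\frac1{30}$, and connect them to the two respective outputs by wires of strength $\frac14$. Each gadget has at most two outgoing wires.

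A gadget consists of $K/2$ cells. Each cell has one private user, $K-1$ \emph{gate items}, two \emph{watchers} and one \emph{witness}. Let $n_0$ be the total number of these items and $\omega$ the number of wires. A \emph{pool} is a set of identical users. Each wire is a pool of two users, and there is a \emph{reference pool} of $M=10^4(n_0+2\omega)$ users. Finally, add $K(M+2\omega)$ \emph{crowd items}, which have relevance $1$ for all users in all pools. The remaining nonzero relevances are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&Own cell's user&Reference pool&Incoming wires&Outgoing wires\\ \midrule
Gate item&$1$&$1/250$&--&strength of the wire\\
Watcher&$3$&$1$&$7$&--\\
Witness&$1/2$&$1$&--&--\\ \bottomrule
\end{tabular}
\end{center}
Each user distributes exposure $K$ in total, and at most $1$ to any item.

\paragraph{Weights and pools}
Let $X$ be Pareto optimal and $\alpha$-envy-free. By linear programming duality, $X$ maximizes $\sum_iw_i\imp_i$ for some $w>0$ that can be computed from $X$ in polynomial time (as in \cite[Lemma~6]{TV}). So if an item has positive exposure to a user, all strictly higher bidders have exposure $1$. In particular, an item has exposure $1$ whenever fewer than $K$ other items bid at least as much.

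The total exposure in all pools equals the number of crowd items, so some crowd item has impact at most $1$. By $\alpha$-envy-freeness, \emph{every item has total pool exposure at most $\alpha<2$}. It follows that \emph{only highest bidders have exposure in a pool}. Otherwise there would be fewer than $K$ highest bidders, and each would have exposure $1$ to every user of that pool.

Scale $w$ so that the highest bid in the reference pool is $1$. Gate items then have weight at most $250$, and all other items have weight at most $1$. Any item with reference exposure attains its bound. Since $n\le\alpha KM$, some item has reference exposure at least $1/\alpha$. Every witness thus has impact at least $\alpha^{-2}$. Hence it has reference exposure at least $\alpha^{-2}-\frac12>0.499$, and its weight is $1$.

The \emph{signal} of a gadget is the largest weight of its gate items. A wire of strength $\theta$ that leaves a gadget with signal $s$ is \emph{low} if $\theta s<1$, and \emph{high} if $\theta s>7$.

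\paragraph{If some incoming wire is low, the signal is $250$}
Suppose a watcher of the gadget had weight above $\frac17$. Then the highest bidders on the low wire would all be among the gadget's $K$ watchers. These cannot absorb the wire's exposure $2K>\alpha K$. So every watcher bids at most $\frac37<\frac12$ for its private user, and every witness of the gadget has exposure $1$ to its private user. Each gate item therefore values the positions of its cell's witness at more than $1+0.499/250>1.0019$.

The outgoing wires provide total impact at most $4K\cdot\frac14=K$ to the $(K-1)K/2$ gate items. Some gate item thus receives at most $2/(K-1)$ from them. Since $\alpha(1+2/(K-1))<1.0012$, this item must have reference exposure. Its weight is $250$.

\paragraph{If all incoming wires are high, the signal is at most $3$}
Suppose some gate item has weight above $3$, and consider the private user of its cell. Every gate item of the cell with weight above $3$ outbids all non-gate items and has exposure $1$. A gate item of the cell with weight at most $3$ bids less than $1$ in every pool. But every pool has a bid of $1$, because $KM>\alpha n_0$ forces some crowd item to have reference exposure. So such a gate item has no pool exposure, and $\alpha$-envy-freeness gives it exposure at least $1/\alpha$ to the private user.

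The two watchers bid at most $7$ on the incoming wires and have no exposure there. If one of them has exposure $x$ to the private user, its impact is at most $\alpha+3x$, and this must be at least $3/\alpha$. The private user therefore distributes exposure at least
\[
\frac{K-1}{\alpha}+2\Big(\frac1\alpha-\frac\alpha3\Big)>2000.1>K,
\]
which is a contradiction.

\paragraph{Decoding}
Assign a node the value $0$ if its signal is at most $3$, the value $1$ if its signal is $250$, and $\bot$ otherwise. Wires leaving a gadget of value $0$ are low, and wires leaving a gadget of value $1$ are high. The two claims above then verify all NOT and NAND gates, and all PURIFY gates whose input is in $\{0,1\}$. For any input signal $s$ of a PURIFY gate, either $s>28$ and the wire of strength $\frac14$ is high, or $s<30$ and the wire of strength $\frac1{30}$ is low. So one auxiliary gadget, and hence one output, has a value in $\{0,1\}$. This solves the \textsc{Pure-Circuit} instance.\qed

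\end{document}
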